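# Asymptotic Normality of Rank Statistics Maximized over Unimodal Scores

Claude

*Autonomous unpublished manuscript*

Let $T_N$ be the largest standardized two-sample linear rank statistic with unimodal scores. Suppose that both samples come from one continuous distribution, and that the fraction $\lambda_N$ of observations in the first sample stays away from 0 and 1. Then $T_N^2$ is asymptotically normal, with centering $(1+\kappa(\lambda_N))\log N$ and variance $3\log N$. The explicit function $\kappa$ equals $3\sqrt3$ until the second sample is $5.06\ldots$ times as large as the first, and is greater beyond that ratio. When the ratio stays below this threshold by a fixed margin, the peak contributes $3\sqrt3\log N-\frac92\log\log N+O_p(1)$. Scores with any fixed number of turning points are also treated.

*Key words and phrases.* Two-sample rank statistics, concave majorant, unimodal regression, log-correlated field, phase transition.

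## 1. Introduction.

Behnen (1975) suggested that, instead of selecting scores for a two-sample rank test, one should maximize the standardized statistic over all monotone scores. Groeneboom and Pyke (1983) proved that the square of this maximum is asymptotically normal under the null hypothesis, with centering $\log N$ and variance $3\log N$.

Monotone scores are suited to differences in location. The classical scores for differences in dispersion have a turning point, and its best position depends on the alternative. It is therefore natural to ask what happens when the scores may turn at a place chosen by the data.

Take independent samples of sizes $m$ and $N-m$ from a continuous distribution, and put $\lambda_N=m/N$. Let $Z_i$ indicate that the $i$th smallest pooled observation belongs to the first sample, and let $x_i=(Z_i-\lambda_N)/\{\lambda_N(1-\lambda_N)\}^{1/2}$. Fix an alternating pattern of rises and falls with $p$ peaks and $q$ troughs. Let $\mathcal K$ consist of the $J\in\mathbb R^N$ for which there are $1=k_0\le\cdots\le k_{p+q+1}=N$ such that $J$ is weakly monotone on each $[k_i,k_{i+1}]$ in the prescribed direction. Define

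$$T_N=\max\Big\{\sum J_ix_i:\ J\in\mathcal K,\ \sum J_i=0,\ \sum J_i^2\le1\Big\}.$$

Behnen's statistic has $p=q=0$, and unimodal scores have $p=1$, $q=0$.

With $h=\log\{(1-\lambda)/\lambda\}$, put $v(\lambda)=h^{-1}\sinh h$ for $\lambda<\frac12$, and $v(\lambda)=1$ otherwise. Let $\lambda_c=0.1649\ldots$ solve $v(\lambda_c)=\frac32$, so that $(1-\lambda_c)/\lambda_c=5.06\ldots$, and set

$$\kappa(\lambda)=\begin{cases}3\sqrt3,&\lambda\ge\lambda_c,\\ 2v(\lambda)^{3/2}\{v(\lambda)-1\}^{-1/2},&\lambda<\lambda_c.\end{cases}\tag{1.1}$$

We show that, if $\lambda_N$ stays away from 0 and 1,

$$\frac{T_N^2-\{1+p\,\kappa(\lambda_N)+q\,\kappa(1-\lambda_N)\}\log N}{(3\log N)^{1/2}}\to_L N(0,1).\tag{1.2}$$

Thus turning points leave the variance unchanged, and their effect on the centering has a phase transition that is absent for monotone scores. If $\liminf\lambda_N>\lambda_c$, each peak contributes $\tau_N+O_p(1)$, where

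$$\tau_N=3\sqrt3\log N-\tfrac92\log\log N.$$

The normal fluctuations come from the two ends of the sample. For unimodal scores on a circle there are no ends, and the squared statistic is $2\tau_N+O_p(1)$ when $\lambda_N$ stays in a compact subset of $(\lambda_c,1-\lambda_c)$.

The closest earlier results are of three kinds. For the monotone case there are refinements by Groeneboom (2021) and by Soloff, Guntuboyina and Pitman (2019), and a central limit theorem for general convex cones by Goldstein, Nourdin and Peccati (2017). These do not cover $p+q>0$, where $\mathcal K$ is not convex. For unimodal least squares, Bellec (2018), Chatterjee and Lafferty (2019) and Flammarion, Mao and Rigollet (2019) bound the squared norm of the fit to pure noise by a multiple of $\log N$. For normal noise we determine its expectation to within $O(1)$. Finally, if only indicators of intervals are allowed as scores, one obtains the multiscale scan statistic. For independent summands its square grows like $2v\log N$ (Shao, 1995), and its limit laws were found by Kabluchko and Wang (2014). The quantity $v$ plays a similar role there, but the transition is at $v=1$. We know of no earlier limit law for $T_N$ with $p+q>0$.

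Section 2 represents the statistic with a fixed peak by a Poisson process. As the peak moves, the statistic behaves like a branching random walk. Sections 3 and 4 adapt to it the barrier and second moment method of Bramson (1978) and Addario-Berry and Reed (2009). Section 5 treats unbalanced samples, and Section 6 proves the results for ranks.

## 2. The representation theorem.

Until Section 6 we work with i.i.d. variables $\xi_i$, $i\in\mathbb Z$, such that

$$E\xi_1=0,\qquad E\xi_1^2=1,\qquad Ee^{u\xi_1}\le e^{Ku^2/2}\quad(u\in\mathbb R).\tag{2.1}$$

Put $v=\sup_{u>0}2u^{-2}\log Ee^{u\xi_1}\in[1,K]$. In this section, positive constants $C,c$ depend only on $K$.

Let $S_0=0$ and $S_i-S_{i-1}=\xi_i$. An integer interval $I=[\alpha,\beta]$ has length $|I|=\beta-\alpha$ and *carries* the increments $\xi_{\alpha+1},\ldots,\xi_\beta$. Write $\operatorname{osc}_I=\max_IS-\min_IS$. By Doob's inequality,

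$$P[\operatorname{osc}_I>2y|I|^{1/2}]\le2e^{-y^2/2K}.\tag{2.2}$$

Let $Q(J;\xi)=\sum(2J_i\xi_i-J_i^2)$. Let $B(I)=B(I;\xi)$ be its maximum over nonnegative unimodal vectors $J$ indexed by $(\alpha,\beta]$, and put $B_N=B([0,N])$. Thus $B(I)$ is the squared norm of the least squares fit of that shape. It is nondecreasing in $I$ and in each $\xi_i$.

As in Groeneboom (1983), we use the slope as the parameter. For $k\in I$ and $a\ge 0$ let

$$M_k^I(a)=\max\{S_l-S_i-a(l-i):\ i\le k\le l,\ \ i,l\in I\}.$$

**Lemma 2.1.** *We have $B(I)=\max_{k\in I}2\int_0^\infty M_k^I(a)\,da$. The term with $k=\alpha$ is the maximum of $Q$ over nonnegative nonincreasing vectors.*

**Proof.** For $J\ge0$,

$$Q(J;\xi)=2\int_0^\infty\sum_{i:J_i>a}(\xi_i-a)\,da.\tag{2.3}$$

If $J$ is unimodal, there is a $k$ such that every level set has the form $(i,l]$ with $i\le k\le l$. Conversely, for fixed $k$ the shortest maximizing intervals shrink as $a$ increases. They are therefore the level sets of a nonnegative unimodal vector. Nonincreasing vectors correspond to $k=\alpha$. □

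For integers $t\ge1$ put $a_t=e^{-t/2}$ and

$$F_k^I(t)=2\int_{a_t}^\infty M_k^I(a)\,da,\qquad Y_k^I(t)=a_tM_k^I(a_t/2).$$

Both are defined to be zero at $t=0$. We omit the superscript when $I=\mathbb Z$, and the subscript when $k=0$. For finite $I$ define also

$$\bar M^I(a)=\max_{i\le\alpha}\{S_\alpha-S_i-a(\alpha-i)\}+\max_{l\ge\beta}\{S_l-S_\beta-a(l-\beta)\},$$

and form $\bar F^I,\bar Y^I$ from $\bar M^I$ in the same way. The process $\bar M^I$ has the law of $M$ and is independent of the increments carried by $I$.

**Lemma 2.2.** (i) *If $I$ contains all integers within $2e^tY_k(t)$ of $k$, then $F_k^I(s)=F_k(s)$ for $s\le t$.*

(ii) *If $k\in I=[\alpha,\beta]$ and $1\le j\le t\le n$, then $Y_k(j)\le Y_k^I(j)+\bar Y^I(j)$, and*

$$\begin{aligned}-2a_j(S_\alpha-S_\beta)_+-e^{-j}|I|&\le\{F_k(n)-F_k(t)\}-\{\bar F^I(n)-\bar F^I(t)\}\\&\le\min\{2a_j\operatorname{osc}_I,\ 2Y_k(j)+e^{-j}|I|\}.\end{aligned}\tag{2.4}$$

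**Proof.** If $(i,l)$ is maximizing for some $a\ge a_t$, then $M_k(a_t/2)\ge a_t(l-i)/2$. This gives (i). For (ii), either extend the two outer maximizing intervals across $I$, or cut a maximizing interval at $\alpha$ and $\beta$. This yields

$$\bar M^I(a)+S_\beta-S_\alpha-a|I|\le M_k(a)\le\bar M^I(a)+M_k^I(a).$$

Now integrate, using $M_k^I(a)\le M_k^I(0)\le\min\{\operatorname{osc}_I,\ M_k(a_j/2)+a_j|I|/2\}$. □

Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\nu(dr,dz)=2\,dr\,\phi(z)\,dz$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. To a point $(r,z)$ attach the integer $\ell\ge1$ with $\sum_{i<\ell}i^{-1}<r\le\sum_{i\le\ell}i^{-1}$, so that $\log\ell\le r\le1+\log\ell$. Attach also $\zeta=G_\ell^{-1}(\Phi(z))$, where $G_\ell$ is the distribution function of $S_\ell/\sqrt\ell$. The next theorem is a known description of the faces of the concave majorant, in the form that we need.

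**Theorem 2.1.** *As processes in $a>0$,*

$$M(a)=_L\sum_\Pi(\sqrt\ell\,\zeta-a\ell)_+ .$$

*The same holds for $\max_{l\ge0}(S_l-al)$ with intensity $\nu/2$.*

**Proof.** Suppose first that $\xi_1$ has a continuous law. The lengths and increments of the faces of the concave majorant of $S_0,\ldots,S_L$ are then distributed as the pairs $(|\sigma|,\sum_{i\in\sigma}\xi_i)$, where $\sigma$ runs over the cycles of an independent uniform permutation of $1,\ldots,L$. This goes back to Sparre Andersen and Spitzer; see Abramson and Pitman (2011). Hence, jointly in $a$,

$$\max_{0\le l\le L}(S_l-al)=_L\sum_\sigma\Big(\sum_{i\in\sigma}\xi_i-a|\sigma|\Big)_+.\tag{2.5}$$

Both sides are continuous in the increments, so adding a vanishing normal perturbation extends (2.5) to every law.

As $L\to\infty$, the numbers of cycles of lengths $\ell=1,2,\ldots$ converge to independent Poisson variables with means $1/\ell$. The expected number of nonzero terms with $|\sigma|>\ell_0$ is at most $\sum_{\ell>\ell_0}\ell^{-1}P[S_\ell>a\ell]$, which tends to zero as $\ell_0\to\infty$. This proves the one-sided statement, and $M$ is a sum of two independent one-sided copies. □

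When only one peak is involved, we may therefore write, with $b_t=a_t\sqrt\ell$,

$$F(t)=\sum_\Pi(\zeta-b_t)_+^2,\qquad Y(t)=\sum_\Pi b_t(\zeta-b_t/2)_+ .$$

We read $(\zeta-b_0)_+$ as zero. We compare $F$ with the compound Poisson process $\Gamma(t)=\sum_{r\le t}z_+^2$, for which

$$Ee^{\theta\Gamma(t)}=e^{t\psi(\theta)},\qquad\psi(\theta)=(1-2\theta)^{-1/2}-1\quad(\theta<\tfrac12).$$

Put $g_0=0$ and, for $t\ge1$,

$$g_t=\big|(\zeta-b_t)_+^2-z_+^21_{[r\le t]}\big|+b_t(\zeta-b_t/2)_++z_+^21_{[t-1<r\le t]}.$$

Then $\Delta_t=\sum_\Pi g_t$ dominates each of $|F(t)-\Gamma(t)|$, $Y(t)$ and $\Gamma(t)-\Gamma(t-1)$.

**Lemma 2.3.** *We have $\zeta_+^2\le vz_+^2+C(1+z_+)$ and $g_t\le C(1+z_+^2)$. For every $w<\frac12$,*

$$\sup_t\int g_t\,e^{wz_+^2}\,d\nu\le C(K,w)<\infty.\tag{2.6}$$

**Proof.** If $\zeta>0$, Chernoff's bound gives $1-\Phi(z)\le P[S_\ell\ge\zeta\sqrt\ell]\le e^{-\zeta^2/2v}$. The first two assertions follow.

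For $r>t$ we have $g_t\le C\zeta_+^3/b_t$. For $r\le t$, the first two terms of $g_t$ total at most $|\zeta_+^2-z_+^2|+3b_t\zeta_+$. The Berry–Esseen theorem and the tail bound give

$$\int|\zeta_+^2-z_+^2|\,\phi(z)\,dz=\int_0^\infty2y\,|G_\ell(y)-\Phi(y)|\,dy\le C\ell^{-1/4}.\tag{2.7}$$

Consequently $\int g_t\phi\,dz\le C(e^{-r/4}+e^{-|r-t|/2})$. Choose $\varepsilon\in(0,1)$ with $w/(1-\varepsilon)<\frac12$. By Hölder's inequality, $\int g_te^{wz_+^2}\phi\,dz$ is at most a constant times $(\int g_t\phi\,dz)^\varepsilon$. Integration over $r$ gives (2.6). □

## 3. Estimates for a fixed peak.

In this section and the next, assume $v\le v_0<\frac32$, and let constants depend on $K$ and $v_0$. The number $3\sqrt3$ is the minimum of $(1+\psi(\theta))/\theta$. It is attained at $\theta=\frac13$, where $\psi'(\frac13)=3\sqrt3$.

Fix $n\ge2$ and put $\mu=3\sqrt3-\frac92n^{-1}\log n$. For integers $0\le j<h\le n$ let $L=h-j$, and for $0\le t\le L$ put

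$$X_t=F(j+t)-F(j)-\mu t,\qquad W_t=\Gamma(j+t)-\Gamma(j)-\mu t,\qquad d_t=t\wedge(L-t).$$

Let $P^*$ be the law under which $\Pi$ has intensity $\nu^*=\exp\{\frac13z_+^21_{[j<r\le h]}\}\,\nu$. Since $(\log y)/y$ decreases for $y\ge3$,

$$dP/dP^*=n^{3L/2n}e^{-L-W_L/3}\le CL^{3/2}e^{-L-W_L/3}.\tag{3.1}$$

Under $P^*$, $W$ is a centered random walk $W^0$ with a fixed step law, plus the drift $\frac92tn^{-1}\log n\le Ct^{1/4}$. Define

$$\mathcal B(w)=[\,W_t\ge-w-2d_t^{1/4}\text{ for }0\le t\le L,\ \ |W_L|\le w\,].$$

**Lemma 3.1.** *For $w\ge1$ and measurable $G\ge0$,*

$$E^*\big[e^{\sum_\Pi G};\mathcal B(w)\big]\le Cw^3L^{-3/2}\exp\int(e^G-1)(1+z_+^2)^3\,d\nu^*.\tag{3.2}$$

**Proof.** We use the following result of Pemantle and Peres (1995, Theorem 3.2). If $V$ is a nondegenerate centered random walk with finite variance, and $f$ is positive and increasing with $\sum f(t)t^{-3/2}<\infty$, then $P[V_t\ge-f(t),\ t\le L]=O(L^{-1/2})$.

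Take $V=\pm W^0$ and $f(t)=Ct^{1/4}$. For large $w$, the walk stays nonnegative for $\lceil w^2\rceil$ steps with probability at least $c/w$ (Feller, 1971, Chapter XII). By Harris's inequality and the central limit theorem, it does so and also ends above $w$ with probability at least $c'/w$. Placing such a path in front of the walk shows that, for all $w\ge1$,

$$P^*[\pm W_t\ge-w-2t^{1/4},\ t\le L]\le CwL^{-1/2}.$$

Apply this to the first third of the steps, and to the last third in reverse order. Given these steps, $\mathcal B(w)$ confines the sum of the remaining ones to an interval of length $2w$. By the Berry–Esseen theorem this has probability at most $CwL^{-1/2}$. Thus (3.2) holds for $G=0$.

In general, expand $e^{\sum G}=\prod\{1+(e^G-1)\}$ and use the multivariate Mecke formula. The left side of (3.2) becomes

$$\sum_{s\ge0}\frac1{s!}\int P^*\big[\Pi\cup\{(r_i,z_i)\}_{i\le s}\in\mathcal B(w)\big]\prod_{i\le s}(e^{G(r_i,z_i)}-1)\,\nu^*(dr_i,dz_i).$$

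The event here implies $\Pi\in\mathcal B(w+\sum(z_i)_+^2)$. Its probability is therefore at most $Cw^3L^{-3/2}\prod(1+(z_i)_+^2)^3$, and summing over $s$ gives (3.2). □

For a path $X_0=0,X_1,\ldots,X_L$ define

$$D(X)=\max_{0\le t\le L}\{\min(0,X_L)-X_t-d_t^{1/4}\}.$$

**Lemma 3.2.** *We have $Ee^{X_L/3}\le CL^{3/2}e^{-L}$. For $y\ge0$ and real $u$,*

$$P[D(X)\le y,\ X_L\ge u]\le C(1+y+|u|)^3e^{-u/3-L}.\tag{3.3}$$

**Proof.** We have $X_L-W_L\le\sum_\Pi f$, where

$$f=\big\{(\zeta-b_h)_+^2-(\zeta-b_j)_+^2-z_+^21_{[j<r\le h]}\big\}_+\le g_j+g_h.$$

Also $f+z_+^21_{[j<r\le h]}\le\max(\zeta_+^2,z_+^2)$. For $G=f/3+\varepsilon g_t$, Lemma 2.3 therefore gives

$$(e^G-1)\,d\nu^*/d\nu\le C(g_j+g_h+g_t)\exp\{(v_0/3+C\varepsilon)z_+^2+Cz_+\}.$$

Since $v_0/3<\frac12$, (2.6) allows us to fix $\varepsilon>0$ so that, uniformly in $j,h,t$,

$$\int(e^{f/3+\varepsilon g_t}-1)(1+z_+^2)^3\,d\nu^*\le C.\tag{3.4}$$

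In particular $E^*e^{\sum f/3}\le C$, and the first assertion follows from (3.1).

For (3.3), summation over unit intervals reduces the claim to the event $[D(X)\le y,\ u\le X_L\le u+1]$. Let $s\ge1$ be the integer with

$$s-1\le\max_{0\le t\le L}(\Delta_{j+t}-d_t^{1/4})<s.$$

Then $|X_t-W_t|\le2s+d_t^{1/4}$, so the event implies $\mathcal B(1+y+|u|+2s)$. Moreover $\sum_t\exp\{\varepsilon(\Delta_{j+t}-d_t^{1/4}-s+1)\}\ge1$. By (3.1), the probability is at most

$$CL^{3/2}e^{-L-u/3}\sum_{s\ge1}\sum_{t=0}^Le^{-\varepsilon(s-1+d_t^{1/4})}E^*\big[e^{\sum(f/3+\varepsilon g_{j+t})};\mathcal B(1+y+|u|+2s)\big].$$

Now apply (3.2) and (3.4). □

Put $\delta_t=2+t\wedge(n-t)$. For a constant $A$, let $\mathcal A_k$ be the event that, for all $0\le t\le n$,

$$\delta_t^{1/15}-A\le F_k(t)-\mu t\le A\delta_t^2,\qquad Y_k(t)\le A\log\delta_t.\tag{3.5}$$

**Lemma 3.3.** *If $A$ and $n$ are large enough, then $P(\mathcal A_k)\ge ce^{-n}$.*

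**Proof.** Take $k=0$, $j=0$ and $h=n$. For a large constant $C_0$, the Berry–Esseen theorem gives $P^*[0\le W_n\le C_0]\ge cn^{-1/2}$. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Hence

$$\mathcal B_0=[W_t\ge0\text{ for all }t\le n,\ W_n\le C_0]\quad\text{satisfies}\quad P^*(\mathcal B_0)\ge cn^{-3/2}.\tag{3.6}$$

Apply Lemma 3.1 with $G=0$ before and after time $t$. For $0<t<n$ this gives

$$P^*(\mathcal B_0\cap[W_t\le2\delta_t^{1/15}])\le C\delta_t^{6/15-3/2}n^{-3/2}.$$

By (3.2), (3.4) and Markov's inequality,

$$P^*(\mathcal B_0\cap[\Delta_t>A_1\log\delta_t])\le C\delta_t^{-\varepsilon A_1}n^{-3/2}.$$

Sum the first bound over the $t$ with $\delta_t\ge A_1$, and the second over all $t$. If $A_1$ is large, the total is less than half the lower bound in (3.6).

On the remaining part of $\mathcal B_0$ we have $W_t\ge2\delta_t^{1/15}-C$ and $\Delta_t\le A_1\log\delta_t$ for all $t$. We also have $W_t\le\min\{\sum_{s\le t}\Delta_s,\ C_0+\mu(n-t)\}\le C\delta_t^2$. Thus (3.5) holds there for large $A$. The equality in (3.1) finishes the proof. □

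## 4. The $L_2$-norm of the best nonnegative unimodal fit.

The estimates above determine $B_N$ up to a tight error.

**Theorem 4.1.** *Assume (2.1) and $v\le v_0<\frac32$. There is a constant $C=C(K,v_0)$ such that*

$$P[|B_N-\tau_N|>y]\le Ce^{-y/4}\qquad(N\ge3,\ y\ge0).$$

**Proof.** *Upper tail.* Let $n=\lceil\log N\rceil$, so that $\mu n=\tau_N+O(1)$. By Lemma 2.1,

$$B_N\le\max_{0\le k\le N}F_k(n)+2a_n\operatorname{osc}_{[0,N]}.$$

In view of (2.2), it is enough to prove

$$P[\max_{0\le k\le N}F_k(n)>\mu n+y]\le C(1+y)^3e^{-y/3}.\tag{4.1}$$

Put $y_t=y+\{t\wedge(n-t)\}^{1/4}$. If $F_k(n)>\mu n+y$, there is a largest $j$ such that $F_k(n)-F_k(j)>\mu(n-j)+y_j$, and $0\le j<n$.

For $j\ge1$, cover $[0,N]$ by at most $Ce^{n-j}$ intervals $I$ of length at most $e^j$, and put $\omega=1+2a_j\operatorname{osc}_I$. For $j=0$, use the single points $I=[k,k]$ and put $\omega=0$. For an interval $I$ containing $k$, let

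$$X_t=\bar F^I(j+t)-\bar F^I(j)-\mu t,\qquad0\le t\le L=n-j.\tag{4.2}$$

By (2.4) and the choice of $j$, we have $X_L\ge y_j-\omega$, and for $t\ge1$

$$X_L-X_t\le y_{j+t}+\omega\le y_j+\omega+d_t^{1/4}.$$

Hence $D(X)\le y_j+\omega$. For fixed $j$ and $I$, the path $X$ is independent of $\omega$. Lemma 3.2 therefore bounds the probability in (4.1) by

$$C\sum_{j<n}E\big[(1+y_j+\omega)^3e^{-(y_j-\omega)/3}\big].$$

By (2.2), this is at most $C(1+y)^3e^{-y/3}$.

*Lower tail.* Now let $n$ be any large integer. Since $\sup_tEY(t)\le C$, we may enlarge $A$ so that $A\ge1$ and $P[Y(t)\le A\log2]\ge\frac12$ for all $t$. Let $\mathcal N$ count the $k\in[0,e^n)$ for which $\mathcal A_k$ occurs. Lemma 3.3 gives $E\mathcal N\ge c$.

Put $\rho_t=\lceil4Ae^t\log\delta_t\rceil$. Pairs with $|k'-k|<2\rho_1$ contribute at most $CE\mathcal N$ to $E\mathcal N^2$. For any other pair $k<k'$, let $j\le n$ be the largest index with $2\rho_j\le k'-k$. Then $1\le j<n$ and $k'-k\le Ce^j\log\delta_j$. We claim that

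$$P(\mathcal A_k\cap\mathcal A_{k'})\le C\delta_j^C\exp\{-\tfrac13\delta_j^{1/15}\}\,e^{-n-j}.\tag{4.3}$$

Let $I_k=[k-\rho_j,k+\rho_j]$ and $U_t=F_k^{I_k}(t)-\mu t$ for $0\le t\le j$. Define $U'$ in the same way from $k'$. Let $I=[\alpha,\beta]=[k-\rho_j,k'+\rho_j]$, define $X$ by (4.2), and now put $\omega=2a_j(S_\alpha-S_\beta)_+$. The paths $U,U',X$ are independent. On $\mathcal A_k\cap\mathcal A_{k'}$, Lemma 2.2(i) gives

$$D(U)\le A,\qquad\delta_j^{1/15}-A\le U_j\le A\delta_j^2,\qquad Y_k^{I_k}(j)\le A\log\delta_j,\tag{4.4}$$

and the same for $k'$. On the same event, (2.4) and (3.5) give

$$X_L\ge-U_j-C\log\delta_j,\qquad D(X)\le\omega+C\log\delta_j.\tag{4.5}$$

Suppose first that $j\le n/2$. Condition on the increments carried by $I$ and apply (3.3) to $X$. Bound the indicator of $[U_j'\ge\delta_j^{1/15}-A]$ by an exponential. This yields

$$P(\mathcal A_k\cap\mathcal A_{k'})\le C\delta_j^C\exp\{-\tfrac13\delta_j^{1/15}\}\,e^{-(n-j)}\,E\big[(1+\omega)^3e^{(U_j+U_j')/3}\big].$$

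Here $\omega$ is nonincreasing in the increments, while $U_j+U_j'$ is nondecreasing. By Harris's inequality, the expectation is at most $E(1+\omega)^3\,(Ee^{U_j/3})^2$. Since $F_k^{I_k}\le F_k$, Lemma 3.2 and (2.2) bound this by $C\delta_j^Ce^{-2j}$. This proves (4.3) in the first case.

Suppose next that $j>n/2$. The first assertion of Lemma 3.2 bounds the conditional probability of (4.5) by $C\delta_j^Ce^{-(n-j)}e^{U_j/3}$.

To apply (3.3) to $U$, note that the event $[\bar Y^{I_k}(j)\le A\log\delta_j]$ has probability at least $\frac12$ and is independent of the increments carried by $I_k$. Together with the last inequality in (4.4), it forces $U_t=F_k(t)-\mu t$ for $t\le j$, by Lemma 2.2. Therefore

$$P[(4.4)\text{ holds and }U_j\ge u]\le C(1+|u|)^3e^{-u/3-j}.$$

Use this for $U'$ with $u=\delta_j^{1/15}-A$. For $U$, sum it over the $O(\delta_j^2)$ unit intervals allowed by (4.4), which gives $E[e^{U_j/3};(4.4)]\le C\delta_j^Ce^{-j}$. Multiplying the three bounds proves (4.3) in the second case.

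At most $Ce^{n+j}\log\delta_j$ pairs have a given $j$. Hence $E\mathcal N^2\le CE\mathcal N+C$, and the Cauchy–Schwarz inequality gives $P[\mathcal N>0]\ge c$. Since $\rho_n\le Ce^n$, Lemmas 2.1 and 2.2(i) yield a constant $C_1$ such that

$$P[B(I)\ge3\sqrt3\,n-\tfrac92\log n-A]\ge c\quad\text{whenever }|I|\ge C_1e^n.\tag{4.6}$$

Because $B_N\ge0$, we need only consider large $y\le\tau_N$. Take $n=\lfloor\log N-y/6\rfloor$, which is then large as well. The level in (4.6) is at least $\tau_N-y$. The interval $[0,N]$ contains at least $ce^{y/6}$ intervals of length $\lceil C_1e^n\rceil$ carrying disjoint sets of increments. Hence $P[B_N<\tau_N-y]\le\exp(-c'e^{y/6})$. □

## 5. Bernoulli increments and the phase transition.

Let $\xi_1=(Z-\lambda)/\{\lambda(1-\lambda)\}^{1/2}$, where $Z$ is Bernoulli with parameter $\lambda$. Then (2.1) holds with $K=\{4\lambda(1-\lambda)\}^{-1}$. Let $R(s)$ be the Cramér rate function of $\xi_1$, and let $s_1$ be the larger value of $\xi_1$.

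Hoeffding (1963, Theorem 1 and its proof) showed that $\inf_{s>0}R(s)/s^2=1/(2v(\lambda))$. For $\lambda<\frac12$ the infimum is attained at $s_*=(1-2\lambda)/\{\lambda(1-\lambda)\}^{1/2}$. By Legendre duality, $v=v(\lambda)$. With $\theta=\min\{\frac13,1/(2v)\}$, definition (1.1) becomes

$$\theta\kappa=1+\psi(\theta),\qquad\text{and}\qquad\psi'(\theta)=\kappa\theta/(1-2\theta)\le\kappa.\tag{5.1}$$

In the next two lemmas, $\lambda=\lambda_N$ converges to a point of $(0,\lambda_c]$. Fix $\gamma>0$ and put

$$\eta=\gamma(\log N)^{1/2},\qquad\vartheta=\theta-\eta/\log N.$$

Constants do not depend on $\gamma$, and all statements are for $N\ge N_0(\gamma)$.

**Lemma 5.1.** *For $0\le j\le h\le2\log N$,*

$$E\exp\{\vartheta(F(h)-F(j)-\kappa(h-j))\}\le e^{-(h-j)+C\eta}.$$

**Proof.** Put $f=(\zeta-b_h)_+^2-(\zeta-b_j)_+^2$, so that $0\le f\le\zeta_+^2$. By Campbell's formula and (5.1), it suffices to prove

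$$\int(e^{\vartheta f}-1)\,d\nu\le\psi(\theta)(h-j)+\eta.$$

Choose $s_0>0$ such that $R(s)\ge\frac25s^2$ on $[0,s_0]$. Where $\zeta\le s_0\sqrt\ell$, the argument of Lemma 2.3 gives $\zeta_+^2\le\frac54z_+^2+C(1+z_+)$. Hence on this region

$$e^{\vartheta f}-\exp\{\vartheta z_+^21_{[j<r\le h]}\}\le C(g_j+g_h)e^{0.45z_+^2}.$$

By (2.6), the region contributes at most $\psi(\theta)(h-j)+C$.

By integration by parts and Chernoff's bound, the rest contributes at most

$$\sum_{\ell\ge1}\frac2\ell\Big\{e^{-\ell(R(s_0)-\vartheta s_0^2)}+\int_{s_0}^{s_1}2\vartheta\ell s\,e^{-\ell(R(s)-\vartheta s^2)}\,ds\Big\}\le C+\int_{s_0}^{s_1}\frac{4\vartheta s\,ds}{R(s)-\theta s^2+(\theta-\vartheta)s^2}.$$

The function $R(s)-\theta s^2$ is nonnegative. For the limiting value of $\lambda$ it is analytic on $(0,s_1)$ and positive near zero, so it is positive almost everywhere. After multiplication by $\theta-\vartheta$, the last integrand is thus bounded and tends to zero almost everywhere. The integral is therefore $o(1/(\theta-\vartheta))=o(\eta)$. □

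**Lemma 5.2.** *Let $t_0=\lceil\eta\rceil$ and $\frac12\log N\le n\le\log N$. For a suitable constant $A$, the event*

$$\mathcal A_k'=[F_k(t)\ge\kappa t-A\eta\ \text{ and }\ Y_k(t)\le\eta\ \text{ for }t_0\le t\le n]$$

*has probability at least $e^{-n-C\eta}$.*

**Proof.** We prescribe one short steep face and tilt the long ones. Put $y=(\kappa-\psi'(\theta))n$ and $\ell_0=\max(1,\lceil y/s_*^2\rceil)$. Either $y=0$ or $R(s_*)=\theta s_*^2$. In both cases Stirling's formula gives $P[S_{\ell_0}\ge s_*\ell_0]\ge cn^{-1}e^{-\theta y}$.

Require $\Pi$ to have exactly one point with $r\le t_0$, and require that point to have $\ell=\ell_0$ and $\zeta\ge s_*\sqrt{\ell_0}$. The probability of this is

$$2\ell_0^{-1}e^{-2t_0}P[S_{\ell_0}\ge s_*\ell_0]\ge e^{-\theta y-C\eta}.$$

For $t\ge t_0$, the point adds at least $\ell_0(s_*-a_{t_0})^2\ge y-1$ to $F(t)$, and at most $a_{t_0}\ell_0s_1\le1$ to $Y(t)$.

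The points with $r>t_0$ are independent of this event. Multiply their intensity by $e^{\theta z_+^2}$ on $t_0<r\le n$. Then $W_t=\Gamma(t)-\Gamma(t_0)-\psi'(\theta)(t-t_0)$ is a centered walk. As in (3.6), it stays nonnegative and ends below $C_0$ with tilted probability at least $cn^{-3/2}$.

By Lemma 2.3, the sums $\sum_{r>t_0}g_t$ have a uniformly bounded exponential moment under the tilted law. They are therefore at most $\eta-1$ for all $t\le n$, outside an event of probability $Cne^{-c\eta}=o(n^{-3/2})$. Undoing the tilt, the requirements on $W$ and on these sums hold together with probability at least $\exp\{(\psi(\theta)-\theta\psi'(\theta))n-C\eta\}$.

By (5.1), the product of the two probabilities is at least $e^{-n-C\eta}$. On the intersection, for $t_0\le t\le n$, we have $Y(t)\le\eta$ and

$$F(t)\ge y+\psi'(\theta)(t-t_0)-\eta\ge\kappa t-A\eta.\qquad\square$$

**Theorem 5.1.** *For standardized Bernoulli increments, uniformly for $\lambda$ in a compact subset of $(0,1)$,*

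$$B_N=\kappa(\lambda)\log N+o_p((\log N)^{1/2}).$$

**Proof.** Passing to subsequences, we may assume that $\lambda=\lambda_N$ converges. If the limit exceeds $\lambda_c$, Theorem 4.1 applies. Assume therefore that it does not.

Take $n=\lceil\log N\rceil$. By Lemma 5.1 and a union bound, $\max_{0\le k\le N}F_k(n)\le\kappa n+C\eta$ with probability tending to one, if $C$ is large. The same bound follows for $B_N$, as in Theorem 4.1.

For the lower bound, take $n$ as in Lemma 5.2. Let $\mathcal N$ count the $k\in[0,e^n)$ for which $\mathcal A_k'$ occurs, so that $E\mathcal N\ge e^{-C\eta}$. Put $\rho_t=\lceil2\eta e^t\rceil$. Pairs closer than $2\rho_{t_0}$ contribute at most $e^{C\eta}E\mathcal N$ to $E\mathcal N^2$.

For any other pair, define $j\in[t_0,n)$ and the independent paths $U,U',X$ as in Section 4, with $\kappa$ in place of $\mu$. On $\mathcal A_k'\cap\mathcal A_{k'}'$, Lemma 2.2 gives $U_j'\ge-C\eta$ and $U_j+X_{n-j}\ge-C\eta$. By Lemma 5.1,

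$$P(\mathcal A_k'\cap\mathcal A_{k'}')\le e^{C\eta}Ee^{\vartheta(U_j+U_j'+X_{n-j})}\le e^{-n-j+C'\eta}.$$

At most $C\eta e^{n+j}$ pairs have a given $j$. Hence $E\mathcal N^2\le e^{C\eta}(E\mathcal N+1)$, and $P[\mathcal N>0]\ge e^{-C_2\eta}$.

An interval $I$ of length $\lceil C\eta e^n\rceil$ therefore has $B(I)\ge\kappa n-A\eta$ with probability at least $e^{-C_2\eta}$. Choose $n=\lfloor\log N-(C_2+1)\eta\rfloor$. Then $[0,N]$ contains at least $ce^{(C_2+1)\eta}/\eta$ such intervals with disjoint sets of increments. Thus $B_N\ge\kappa\log N-C\eta$ with probability tending to one. Since $C$ does not depend on $\gamma$, the theorem follows. □

## 6. Asymptotic normality of the rank statistic.

We return to the vector $x$ of Section 1. Let $S$ now denote its partial sums, and put $\Omega=\operatorname{osc}_{[0,N]}$. The set $\mathcal K$ is a cone that is invariant under addition of constants, and $\sum x_i=0$. Hence

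$$T_N^2=\max_{J\in\mathcal K}Q(J;x).$$

Assume that $\lambda_N$ stays away from 0 and 1. Tightness of the two-sample Kolmogorov–Smirnov statistic then gives $\Omega=O_p(\sqrt N)$.

Put $\epsilon_1=1$ if the pattern begins with a fall, and $\epsilon_1=-1$ otherwise. Put $\epsilon_2=1$ if it ends with a rise, and $\epsilon_2=-1$ otherwise. The contributions of the two ends are

$$V_1=2\int_0^\infty\max_{0\le l\le N}(\epsilon_1S_l-al)\,da,\qquad V_2=2\int_0^\infty\max_{0\le l\le N}\{\epsilon_2(S_N-S_{N-l})-al\}\,da.$$

Divide $[0,N]$ into consecutive intervals $I_0,\ldots,I_{p+q+1}$ whose lengths differ by at most one. Let $\sigma_i=1$ if the $i$th turning point is a peak, and $\sigma_i=-1$ if it is a trough.

**Lemma 6.1.** *For every $x\in\mathbb R^N$ with $N\ge p+q+2$, and with $C$ depending only on $p+q$,*

$$\sum_{i=1}^{p+q}B(I_i;\sigma_ix)-\frac{C\Omega^2}N\le\max_{J\in\mathcal K}Q(J;x)-V_1-V_2\le\sum_{i=1}^{p+q}B([0,N];\sigma_ix).$$

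**Proof.** We have $Q(J;x)=Q(J_+;x)+Q(J_-;-x)$. Cutting at the troughs writes $J_+$ as a sum of nonnegative vectors with disjoint supports. These are $p$ unimodal vectors, an initial nonincreasing vector if $\epsilon_1=1$, and a final nondecreasing vector if $\epsilon_2=1$. Cutting at the peaks does the same for $J_-$, with the signs reversed. Lemma 2.1 gives the upper bound.

For the lower bound, use on $I_i$, for $1\le i\le p+q$, the optimal nonnegative unimodal vector for $\sigma_ix$, multiplied by $\sigma_i$. On the two end intervals use the optimal monotone vectors of signs $\epsilon_1$ and $\epsilon_2$. Consecutive signs alternate, so the resulting vector lies in $\mathcal K$. Restricting $l$ to $l\le|I_0|$ changes the integrand of $V_1$ by at most $(\Omega-a|I_0|)_+$, and hence changes $V_1$ by at most $\Omega^2/|I_0|$. The same argument applies to $V_2$. □

**Lemma 6.2.** $(V_1+V_2-\log N)/(3\log N)^{1/2}\to_LN(0,1)$.

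**Proof.** Put $n=\lfloor\log N-\frac12\log\log N\rfloor$ and $N'=\lfloor N(\log N)^{-1/8}\rfloor$. Define $V_i'$ like $V_i$, but with $a\ge a_n$ and $l\le N'$. With probability tending to one, $\Omega<a_nN'$. In that case

$$0\le V_i-V_i'\le2a_n\Omega=O_p((\log N)^{1/4}).$$

The pair $(V_1',V_2')$ depends on only $2N'=o(N)$ of the $Z_i$. The total variation distance between $k$ draws with and without replacement from a two-color urn of size $N$ is at most $4k/N$ (Diaconis and Freedman, 1980). We may therefore take these $Z_i$ to be independent.

Since $e^n=o(N')$ and $Y(n)=O_p(1)$, Lemma 2.2(i) shows that $V_1'$ and $V_2'$ equal independent one-sided versions of $F(n)$, with probability tending to one. By Theorem 2.1 and (2.6), their sum can be coupled to within $O_p(1)$ of $\Gamma(n)$. Finally, $\Gamma(n)$ is a sum of $n$ i.i.d. variables with mean 1 and variance 3. □

**Theorem 6.1.** *Fix the pattern. Let both samples come from the same continuous distribution, with $\lambda_N$ bounded away from 0 and 1. Then (1.2) holds. Suppose also that $\liminf\lambda_N>\lambda_c$ if $p>0$, and that $\limsup\lambda_N<1-\lambda_c$ if $q>0$. Then*

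$$T_N^2=V_1+V_2+(p+q)\big(3\sqrt3\log N-\tfrac92\log\log N\big)+O_p(1).$$

**Proof.** Let $P'$ make the $Z_i$ independent Bernoulli variables with parameter $\lambda_N$. For an increasing event $\mathcal E$, the conditional probability $P'(\mathcal E\mid\sum Z_i=s)$ is nondecreasing in $s$, and it equals $P(\mathcal E)$ at $s=m$. Hence, for large $N$,

$$P(\mathcal E)\le P'(\mathcal E)\big/P'\big[\textstyle\sum Z_i\ge m\big]\le3P'(\mathcal E).$$

The same bound holds for decreasing events.

Each $B(I;\pm x)$ is a monotone function of the $Z_i$. Both tails in Theorems 4.1 and 5.1 therefore carry over to $P$. Replacing $x$ by $-x$ replaces $\lambda_N$ by $1-\lambda_N$. Also $\log|I_i|=\log N+O(1)$. Both assertions now follow from Lemmas 6.1 and 6.2. □

For observations on a circle, let $T_N^\circ$ be the maximum of the unimodal statistic over the $N$ cyclic shifts of $x$. It does not depend on the choice of origin.

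**Theorem 6.2.** *Under the null hypothesis, if $\lambda_N$ stays in a compact subset of $(\lambda_c,1-\lambda_c)$, then*

$$(T_N^\circ)^2=6\sqrt3\log N-9\log\log N+O_p(1).$$

**Proof.** A nonnegative unimodal vector on the first half of the indices, followed by the negative of such a vector on the second half, has a unimodal cyclic shift. This gives the lower bound $2\tau_N+O_p(1)$, as in Theorem 6.1.

Conversely, let $J$ be a cyclic shift of a unimodal vector. The nonempty level sets of $J_+$ are arcs containing a common index $k$. Let $x'$ be $x$ shifted by $\lfloor N/2\rfloor$. For large $N$, the position of $k$ is more than $N/5$ from both ends in at least one of $x,x'$. In that version, the level sets with at most $N/5$ elements are ordinary intervals. Since $S_N=0$, a longer arc contributes at most $\Omega-aN/5$ to the integrand of (2.3). Hence

$$Q(J_+;x)\le\max\{B([0,N];x),\,B([0,N];x')\}+5\Omega^2/N=\tau_N+O_p(1).$$

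The same argument bounds $Q(J_-;-x)$. □

## 7. Concluding remarks.

Lemma 6.1 is deterministic, so it also applies to regression. Let $\hat J$ be a least squares fit from $\mathcal K$ to i.i.d. noise satisfying (2.1), with $v<\frac32$ for both $\xi_1$ and $-\xi_1$. Standard normal noise is an example. By (2.5) and (2.7),

$$EV_i=\sum_{\ell\le N}\ell^{-2}E(\epsilon_iS_\ell)_+^2=\tfrac12\log N+O(1).$$

Since $\|\hat J\|^2=\max_{\mathcal K}Q$, Theorem 4.1 gives

$$E\|\hat J\|^2=\{1+3\sqrt3(p+q)\}\log N-\tfrac92(p+q)\log\log N+O(1).$$

The second-order term does not appear in (1.2), but it is large at any practical sample size. Indeed $\frac92\log\log N$ exceeds the standard deviation $(3\log N)^{1/2}$ for all $N$ between $10$ and $10^{79}$. Critical values should therefore be obtained by permutation rather than from (1.2).

Two questions remain open. The analogy with branching random walks suggests that, for $v<\frac32$, $B_N-\tau_N$ converges to a randomly shifted Gumbel law; only tightness is proved here. For $\lambda\le\lambda_c$, the remainder in Theorem 5.1 is small enough for the normal limit, but its true order has not been determined.
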